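\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\rev}{\mathrm{Rev}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\tE}{\tilde{\mathbf{E}}}
\newcommand{\tq}{\tilde q}
\newcommand{\tv}{\tilde v}
\newcommand{\tR}{\tilde R}

\title{A Short Proof of the Sample Complexity Bounds for\\
Single-parameter Revenue Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Huang, and Zhang (STOC 2019) determined, up to logarithmic factors, how many samples it takes to learn a nearly optimal single-item auction when the values are regular, MHR, in $[1,H]$, or in $[0,1]$.
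This paper gives a short elementary proof of their four upper bounds, for their algorithm, with one logarithmic factor fewer in each.
One coupling of the true and the learned distributions reduces every case to an inequality about one bidder and one price.
The argument uses no divergence between distributions, no auxiliary distribution, and no extreme value theorem, and it proves the revenue monotonicity that it needs.
We also include a short proof of the matching lower bounds.
\end{abstract}

\section{Introduction}

A seller wants to auction an item to $n$ bidders whose values follow a product distribution $\D = D_1 \times \dots \times D_n$.
If she knows $\D$, Myerson's theory~\cite{Myerson} tells her how to earn the optimal expected revenue $\opt(\D)$.
What if she has only $m$ independent samples from $\D$, and is content with a $1-\epsilon$ fraction of the optimum?
Cole and Roughgarden~\cite{CR} asked how large $m$ must be.
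Guo, Huang, and Zhang~\cite{GHZ} answered the question, up to logarithmic factors, for the four standard families of distributions in Table~\ref{tab:bounds}.
One algorithm serves all four.
It lowers the empirical sale probability of every price by a confidence radius, which gives a distribution $\tE$ that is dominated by $\D$ with high probability, and it runs Myerson's auction $M_{\tE}$ for $\tE$.
The algorithm is simple, and our purpose is to give it an equally simple analysis.

\subsection{Previous Approaches}

\paragraph{Divergences.}
The proof in~\cite{GHZ} starts from the strong revenue monotonicity theorem of Devanur, Huang, and Psomas~\cite{DHP}, by which $M_{\tE}$ earns at least $\opt(\tE)$ on $\D$.
It then places an auxiliary distribution below $\tE$ and bounds its Kullback--Leibler divergence from $\D$.
This requires truncating the values at both ends.
The loss from truncation is bounded by a tail lemma of~\cite{DHP} for regular distributions, and by the extreme value theorem of Cai and Daskalakis~\cite{CD} for MHR distributions.
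Guo, Huang, Tang, and Zhang~\cite{GHTZ} use the Hellinger distance instead, and extend the method to all strongly monotone problems with bounded rewards.

\paragraph{Direct Comparisons of Revenue.}
Roughgarden and Schrijvers~\cite{RS} compare true and estimated revenue curves for identically distributed bidders.
Appendix~C of~\cite{GHZ} compares densities, which gives the right bound for regular distributions and loses a factor $\epsilon^{-1}$ for the other families.
The work closest to ours is by Chen, Huang, Majdi, and Yan~\cite{CHMY}.
For values in $[0,1]$ they already obtain the bound in the last row of Table~\ref{tab:bounds}, as a special case of a bound for downward-closed constraints.
They combine the concentration lemmas of~\cite{GHZ}, a Lipschitz property of the optimal revenue, and an approximate form of strong monotonicity, proved by charging each bidder an error at her threshold quantile.
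For unbounded values they refer to the reductions in earlier work.

\subsection{Our Contributions}

We prove all the upper bounds from Bernstein's inequality and Myerson's theorem that deterministic truthful auctions are optimal.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|}
\hline
Setting & Upper Bound in~\cite{GHZ} & Upper Bound (Sec.~\ref{sec:upper}) & Lower Bound (Sec.~\ref{sec:lower}) \\
\hline
Regular & $n\epsilon^{-3}\ell L$ & $n\epsilon^{-3}L$ & $n\epsilon^{-3}$ \\
\hline
MHR & $n\epsilon^{-2}\ln(\epsilon^{-1})\,\ell L$ & $n\epsilon^{-2}\ell L$ & $n\epsilon^{-2}\ln^{-2} n$ \\
\hline
$[1,H]$ & $nH\epsilon^{-2}\ell L$ & $nH\epsilon^{-2}L$ & $nH\epsilon^{-2}$ \\
\hline
$[0,1]$-additive & $n\epsilon^{-2}\ell L$ & $n\epsilon^{-2}L$ & $n\epsilon^{-2}$ \\
\hline
\end{tabular}
\caption{Sample complexity up to constant factors. Here $\delta$ is the failure probability, $\ell = \ln\frac{2n}{\epsilon}$, and $L = \ln\frac{2n}{\epsilon\delta}$, with $nH$ replacing $n$ inside both logarithms in the third row. The lower bounds are those of~\cite{GHZ}.}
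\label{tab:bounds}
\end{table}

\paragraph{Analysis via Coupling.}
Let $q_i(p)$ and $\tq_i(p)$ be the probabilities that bidder $i$ accepts price $p$ under $\D$ and under $\tE$.
All that we retain from the samples is the affine estimate
\[
(1-\epsilon)\, q_i(p) - \eta \;\le\; \tq_i(p) \;\le\; q_i(p), \qquad \eta = \tilde O\big(1/(\epsilon m)\big).
\]
Couple the two distributions so that each learned value is at most the true value.
Let $Z$ be the largest ironed virtual value of the learned values, or $0$ if all are negative.
Let $P_i$ be the price that the optimal auction for $\D$ offers to bidder $i$, given the \emph{true} values of the others.
For values in $[0,1]$, the entire analysis is the chain
\[
\rev(M_{\tE}, \D) \;\ge\; \E[Z] \;\ge\; \sum_i \E\big[P_i\, \tq_i(P_i)\big] \;\ge\; (1-\epsilon)\,\opt(\D) - n\eta .
\]
The first inequality is the strong monotonicity of~\cite{DHP}.
We prove it in a few lines, by splitting the winner's payment into the best competing virtual value and a nonnegative markup.
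The second holds because at most one true value reaches its price, and hence so does at most one learned value.
The third is the affine estimate.
The last two steps are a version of the Lipschitz property in~\cite{CHMY}.
We claim no novelty for accounting bidder by bidder at thresholds, which is used there and is standard in the theory of marginal revenue~\cite{AFHH}.

\paragraph{Unbounded Values.}
The same chain handles unbounded values without a reduction to the bounded case.
For regular distributions we cap the prices $P_i$ at about $\opt(\D)/\epsilon$, the level at which~\cite{DHP} truncates values.
Several bidders may then accept, and one pointwise inequality bounds the resulting overcount.
For MHR distributions no cap is needed, because the exponential tail of a single bidder already bounds her error at every price.
These two observations, the affine estimate, and the proof of monotonicity are what shorten the argument.

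\paragraph{Lower Bound Constructions.}
Our hard instances are light modifications of those in~\cite{GHZ}, which build on~\cite{CR,HMR}.
We analyze them with the standard hypercube argument of Assouad~\cite{Assouad}.
This part contains no new idea, and is included so that both halves of the result are proved in one place.

\subsection{Other Related Works}

Huang, Mansour, and Roughgarden~\cite{HMR} treat the case of one bidder.
The divergence method has been applied to targeted samples~\cite{HHSW}, to quasi-regular and quasi-MHR distributions~\cite{FJ}, and recently to online learning with semi-bandit feedback~\cite{HG,ZN}.
It reaches well beyond auctions, whereas our proof relies on threshold prices.
The appendices of~\cite{GHZ} also study matroid constraints and refinements for continuous MHR distributions, which we do not revisit.

\section{Preliminaries}

\subsection{Model}
\label{sec:model}

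There is one item, and the values $v_i \sim D_i$ of the $n$ bidders are independent and nonnegative.
Write
\[
q_i(p) = \Pr[v_i \ge p], \qquad R_i(p) = p\, q_i(p)
\]
for the \emph{quantile} and the revenue of a price $p \in [0,\infty]$, with $\infty \cdot 0 = 0$.
A mechanism is required to be Bayesian incentive compatible and individually rational.
We write $\rev(M,\D)$ for the expected revenue of $M$, and $\opt = \opt(\D)$ for its supremum over mechanisms.
We assume $\opt > 0$, since otherwise there is nothing to prove.
Offering a price $p$ to all bidders in turn shows that
\begin{equation}
\label{eq:posted}
\max_i q_i(p) \;\le\; 1 - \prod_i \big(1 - q_i(p)\big) \;\le\; \frac{\opt}{p}.
\end{equation}

A \emph{threshold auction} offers each bidder $i$ a price $P_i = P_i(\mathbf v_{-i}) \in [0,\infty]$, in such a way that $v_i \ge P_i$ holds for at most one $i$.
Its revenue is $\sum_i \E[R_i(P_i)]$.

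\paragraph{Regular and MHR Distributions.}
The \emph{virtual value} for a distribution with cdf $F$ and density $f$ is $\psi(v) = v - (1-F(v))/f(v)$.
For a discrete distribution, $f(v)$ means the mass of $v$ divided by the distance to the next support point.
At a largest support point, $\psi(v) = v$.

The next two notions apply to \emph{continuous} distributions, which have a positive density on an interval and possibly an atom at its right end (so point masses are included), and to \emph{discrete} distributions on consecutive integers.
Such a distribution is \emph{regular} if $\psi$ is nondecreasing.
Since $\psi$ is the slope of revenue as a function of quantile, the points $(q(p), R(p))$, for $p$ in the support, then lie on a nonnegative concave curve that extends to quantile $1$.
In particular $R$ is bounded, so $\opt$ is finite.
The distribution has \emph{monotone hazard rate} (MHR) if $(1-F)/f$ is nonincreasing.
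It is then regular, and $\ln q$ is concave (on the integers, in the discrete case).
As $q(0) = 1$, this gives
\begin{equation}
\label{eq:mhr}
q(kr) \le q(r)^k \qquad (k = 0,1,2,\dots)
\end{equation}
for every $r > 0$, where $r$ is an integer in the discrete case.

In these two families, if some $D_i$ is discrete, we assume $\opt \ge \frac12$.
This is automatic when $D_i$ puts mass at most $\frac12$ on $0$, and any other positive constant would serve.
Some such condition is necessary, although it is not stated in~\cite{GHZ}.
Indeed, a lone bidder whose value is $1$ with probability $\rho$ and $0$ otherwise is MHR.
For fixed $m$ and $\rho \to 0$, with probability tending to one the algorithm below sees only zeros and earns nothing.

\paragraph{Myerson's Auction.}
We need its form only for a product $\tE$ of finitely supported distributions $\tilde E_i$, each with an atom at $0$.
Let $\tv_i \sim \tilde E_i$, and define $\tq_i$ and $\tR_i$ as above.
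Let $\bar R_i$ be the least concave function on $[0,1]$ lying above all points $(\tq_i(p), \tR_i(p))$.
The \emph{ironed virtual value} $\phi_i(b)$ of a bid $b \ge 0$ is the right derivative of $\bar R_i$ at $\Pr[\tv_i > b]$.
It is a nondecreasing, right-continuous step function that jumps only at support points.
The auction $M_{\tE}$ sells to the bidder with the largest nonnegative $\phi_i(b_i)$, if there is one, breaks ties by index, and charges the winner her least winning bid.

Summing the slopes of $\bar R_i$ gives, for every price $p$,
\begin{equation}
\label{eq:iron}
\E\big[\phi_i(\tv_i)\, \one\{\tv_i \ge p\}\big] \;=\; \bar R_i\big(\tq_i(p)\big) \;\ge\; \tR_i(p),
\quad \text{with equality if $p = 0$ or $\phi_i$ jumps at $p$.}
\end{equation}
For the equality, note that in these cases $\tq_i(p)$ is an endpoint or a corner of $\bar R_i$, and $p$ is the largest price with that quantile.

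\subsection{Technical Preliminaries}

We quote two classical results.
Part (b) of the second is used only for the lower bounds, as is Pinsker's inequality.

\begin{lemma}[Bernstein's inequality; see~\cite{BLM}]
\label{lem:bernstein}
Let $X$ be the average of $m$ independent Bernoulli variables of mean $y$, and let $d > 0$.
Each of $\Pr[X \ge y+d]$ and $\Pr[X \le y-d]$ is at most
$\exp\big(-\frac{m d^2}{2y(1-y) + 2d/3}\big)$.
\end{lemma}

\begin{lemma}[Myerson~\cite{Myerson}; see Elkind~\cite{Elkind} for finite supports]
\label{lem:myerson}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\opt(\D)$ is the supremum of the revenues of threshold auctions.%
\footnote{The usual statement is that deterministic dominant-strategy auctions attain or approach the optimum. In such an auction the winning bids of $i$ form a set $[P_i,\infty)$ or $(P_i,\infty)$. In the second case raise $P_i$ by $\kappa$. By Fatou's lemma no revenue is lost as $\kappa \downarrow 0$.}
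\item Suppose each $D_i$ has finite support or a positive density on a bounded interval.
A mechanism that allocates to bidder $i$ with probability $x_i(\mathbf v)$ earns at most $\E[\sum_i x_i(\mathbf v)\psi_i(v_i)]$.
If every $x_i$ is nondecreasing in $v_i$, some mechanism earns exactly this amount.
\end{enumerate}
\end{lemma}

\section{Upper Bounds}
\label{sec:upper}

We recall the algorithm, reduce its analysis to a one-bidder inequality, and verify that inequality for each family.

\subsection{Dominated Empirical Myerson}

Given $m$ samples and $0 < \delta < 1$, put
\[
c = \frac{\ln(2mn/\delta)}{m}, \qquad d(x) = \sqrt{2c\,x(1-x)} + 4c .
\]
The \emph{dominated empirical Myerson auction}, Algorithm~1 of~\cite{GHZ}, is obtained as follows.
\begin{enumerate}
\item Let $\hat q_i(p)$ be the fraction of bidder $i$'s samples that are at least $p$.
\item Let $\tilde E_i$ have quantiles $\tq_i(0) = 1$ and $\tq_i(p) = \max\{0,\ \hat q_i(p) - d(\hat q_i(p))\}$ for $p > 0$.
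\item Output $M_{\tE}$, where $\tE = \tilde E_1 \times \dots \times \tilde E_n$.
\end{enumerate}
The function $x - d(x)$ is convex, negative at $0$, and less than $1$.
Its positive part is therefore nondecreasing, and $\tilde E_i$ is a finitely supported distribution with an atom at $0$.

The samples enter the analysis only through the next lemma.
Its proof is a union bound, given in Appendix~\ref{app:proof}.

\begin{lemma}
\label{lem:affine}
Let $0 < \lambda, \eta < 1$ and $m \ge \frac{20}{\lambda\eta}\ln\frac{20n}{\lambda\eta\delta}$.
With probability at least $1-\delta$, for all $i$ and $p$,
\begin{equation}
\label{eq:affine}
(1-\lambda)\, q_i(p) - \eta \;\le\; \tq_i(p) \;\le\; q_i(p).
\end{equation}
\end{lemma}

The following is Theorem~1 of~\cite{GHZ}, with smaller logarithmic factors.

\begin{theorem}
\label{thm:upper}
There is an absolute constant $C$ such that the following holds for all $0 < \epsilon, \delta < 1$.
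With probability at least $1-\delta$ we have $\rev(M_{\tE},\D) \ge (1-\epsilon)\,\opt(\D)$ in each of these cases:
\begin{enumerate}
\item $\D$ is regular and $m \ge C n\epsilon^{-3}\ln\frac{2n}{\epsilon\delta}$;
\item $\D$ is MHR and $m \ge C n\epsilon^{-2}\ln\frac{2n}{\epsilon}\,\ln\frac{2n}{\epsilon\delta}$;
\item all values lie in $[1,H]$ and $m \ge C nH\epsilon^{-2}\ln\frac{2nH}{\epsilon\delta}$.
\end{enumerate}
With the same probability we have $\rev(M_{\tE},\D) \ge \opt(\D) - \epsilon$ when
\begin{enumerate}
\setcounter{enumi}{3}
\item all values lie in $[0,1]$ and $m \ge C n\epsilon^{-2}\ln\frac{2n}{\epsilon\delta}$.
\end{enumerate}
\end{theorem}

\subsection{Meta Analysis}

Fix samples for which \eqref{eq:affine} holds.
Since $\tq_i \le q_i$, there are pairs $(v_i, \tv_i)$, independent across bidders, with
\[
v_i \sim D_i, \qquad \tv_i \sim \tilde E_i, \qquad \tv_i \le v_i .
\]
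Write $x^+ = \max\{x,0\}$, let an empty maximum be $0$, and define
\[
Z_i = \phi_i(\tv_i)^+, \qquad Z = \max_i Z_i .
\]

\subsubsection*{Step 1: Analysis of the Learned Auction}

\begin{lemma}[Strong revenue monotonicity, due to~\cite{DHP}]
\label{lem:monotone}
$\rev(M_{\tE}, \D) \ge \E[Z]$.
\end{lemma}

\begin{proof}
Run $M_{\tE}$ on the true values $\mathbf v$.
If nobody wins, then $\phi_i(\tv_i) \le \phi_i(v_i) < 0$ for all $i$, so $Z = 0$.
It therefore suffices to show that each bidder $i$ pays at least $\E[Z\, \one\{i \text{ wins}\}]$ in expectation.

Condition on the pairs of the other bidders, and let $T = \max_{j \ne i} \phi_j(v_j)^+$.
Then $T \ge Z_j$ for all $j \ne i$.
If $i$ has no winning bid, there is nothing to show.
Otherwise let $\tau$ be her least winning bid.
It is $0$ or a jump of $\phi_i$, and we have $\phi_i \le T$ below $\tau$ and $\phi_i \ge T$ from $\tau$ on.
By the equality case of \eqref{eq:iron},
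\[
(\tau - T)\,\tq_i(\tau) = \E\big[(\phi_i(\tv_i) - T)\,\one\{\tv_i \ge \tau\}\big] = \E\big[(Z_i - T)^+\big].
\]
Since $\tq_i(\tau) > 0$, the markup $\tau - T$ is nonnegative.
As $q_i \ge \tq_i$, her expected payment satisfies
\[
\tau\, q_i(\tau) \;\ge\; T\, q_i(\tau) + \E\big[(Z_i - T)^+\big]
\;\ge\; \E\big[\max\{T, Z_i\}\,\one\{v_i \ge \tau\}\big]
\;\ge\; \E\big[Z\,\one\{i \text{ wins}\}\big]. \qedhere
\]
\end{proof}

\subsubsection*{Step 2: Comparison with Any Threshold Auction}

The cap $h$ below is needed only for regular distributions.
The other three cases use $h = \infty$.

\begin{lemma}
\label{lem:compare}
For every threshold auction, with prices $P_i = P_i(\mathbf v_{-i})$, and every $h \in (0,\infty]$,
\[
\E[Z] \;\ge\; \Big(1 - \frac{\opt}{h}\Big) \sum_i \E\big[\tR_i(\min\{P_i, h\})\big].
\]
\end{lemma}

\begin{proof}
Let $S = \{i : \tv_i \ge \min\{P_i,h\}\}$.
Every $i \in S$ has $v_i \ge P_i$ or $v_i \ge h$, so $|S| \le 1 + |\{i : v_i \ge h\}|$.
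The largest term of $\sum_{i \in S} Z_i$ is at most $Z$.
Each remaining term is at most the second largest of $Z_1,\dots,Z_n$, which is at most $\max_{j \ne i} Z_j$ for every $i$.
Hence
\[
\sum_{i \in S} Z_i \;\le\; Z + \sum_i \one\{v_i \ge h\}\, \max_{j \ne i} Z_j .
\]
Take expectations.
On the left, $P_i$ is independent of $\tv_i$, so \eqref{eq:iron} applies.
On the right, $v_i$ is independent of $\max_{j \ne i} Z_j$, which is at most $Z$.
We obtain
\[
\sum_i \E\big[\tR_i(\min\{P_i,h\})\big] \;\le\; \Big(1 + \sum_i q_i(h)\Big)\, \E[Z].
\]
Finally, $(1 + \sum_i q_i(h))^{-1} \ge \prod_i (1 - q_i(h)) \ge 1 - \opt/h$ by \eqref{eq:posted}.
\end{proof}

Combining the two lemmas and taking the supremum over threshold auctions, by Lemma~\ref{lem:myerson}(a), gives the reduction to one bidder.

\begin{corollary}
\label{cor:meta}
Let $\opt \le h \le \infty$ and $\alpha, \beta \ge 0$.
If $\tR_i(\min\{p,h\}) \ge \alpha R_i(p) - \beta$ for all $i$ and all $p \in [0,\infty]$, then
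\[
\rev(M_{\tE},\D) \;\ge\; \Big(1 - \frac{\opt}{h}\Big)\,\alpha\,\opt - n\beta .
\]
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\lambda = \epsilon/4$.
We choose $\eta$ separately for each family.
In each case the theorem's bound on $m$ implies the hypothesis of Lemma~\ref{lem:affine} when $C$ is large enough, so we may assume \eqref{eq:affine}.
Together with $\tq_i \ge 0$, it gives
\begin{equation}
\label{eq:price}
\tR_i(p) \;\ge\; (1-\lambda) R_i(p) - p \min\{\eta, q_i(p)\} .
\end{equation}

\subsubsection*{$[1,H]$-Bounded and $[0,1]$-Bounded Support Distributions}

Let $\eta = \lambda/(nH)$, with $H = 1$ for values in $[0,1]$.
Since $q_i(p) = 0$ for $p > H$, the term subtracted in \eqref{eq:price} is at most $H\eta$.
Corollary~\ref{cor:meta} with $h = \infty$ gives revenue at least $(1-\lambda)\opt - \lambda$.
This is at least $(1-2\lambda)\opt$ for values in $[1,H]$, where $\opt \ge 1$.
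It is at least $\opt - 2\lambda$ for values in $[0,1]$, where $\opt \le 1$.

\subsubsection*{Regular Distributions}

Let $\eta = \lambda^2/(2n)$.
Let $h = \opt/\lambda$, rounded up to an integer if some $D_i$ is discrete.
Then $h \le 2\,\opt/\lambda$, and $q_i(h) \le \lambda$ by \eqref{eq:posted}.

We claim that $R_i(h) \ge (1-\lambda) R_i(p)$ for all $p > h$.
We may assume that $q_i(p) > 0$ and, rounding $p$ up in the discrete case, that $p$ is in the support.
Then $h$ is in the support too.
Concavity of the revenue curve between the quantiles $q_i(p)$ and $1$ gives
\[
R_i(h) \;\ge\; \frac{1 - q_i(h)}{1 - q_i(p)}\, R_i(p) \;\ge\; (1-\lambda) R_i(p).
\]
By the claim and \eqref{eq:price}, $\tR_i(\min\{p,h\}) \ge (1-\lambda)^2 R_i(p) - h\eta$ for all $p$.
Corollary~\ref{cor:meta} gives revenue at least $(1-\lambda)^3\opt - nh\eta \ge (1-4\lambda)\opt$.

\subsubsection*{MHR Distributions}

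Let $\eta = \lambda / (32\, n \log_2(n/\lambda))$, so that $\log_2(2/\eta) \le 8\log_2(n/\lambda)$.
Let $r = 2\,\opt$, rounded up to an integer if some $D_i$ is discrete.
Then $r \le 4\,\opt$, and $q_i(r) \le \frac12$ by \eqref{eq:posted}.
By \eqref{eq:mhr}, $q_i(p) \le 2^{-\lfloor p/r \rfloor} \le 2^{1 - p/r}$.
So if $y = \min\{\eta, q_i(p)\}$ is positive, then $p \le r\log_2(2/y)$.
Since $y\log_2(2/y)$ increases on $(0, 2/e]$, the term subtracted in \eqref{eq:price} is
\[
p\,y \;\le\; r\,y\log_2\frac2y \;\le\; r\,\eta\log_2\frac2\eta \;\le\; \frac{\lambda\,\opt}{n}.
\]
Corollary~\ref{cor:meta} with $h = \infty$ gives revenue at least $(1-2\lambda)\opt$.
This completes the proof of Theorem~\ref{thm:upper}. \qed

\section{Lower Bounds}
\label{sec:lower}

The following is Theorem~2 of~\cite{GHZ}.
We make explicit the ranges of the parameters, which the constructions there also require (with $H$ bounded away from $1$).
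As in that paper, the MHR instances are discrete.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $\epsilon_0 > 0$ such that the following holds for $n \ge 2$ and $0 < \epsilon \le \epsilon_0$.
An algorithm that achieves revenue $(1-\epsilon)\opt(\D)$ with probability at least $0.99$, for every $\D$ in a family, needs
\begin{enumerate}
\item $\Omega(n\epsilon^{-3})$ samples for regular distributions;
\item $\Omega(n\epsilon^{-2}\ln^{-2} n)$ samples for MHR distributions, provided $\epsilon \le \epsilon_0/\ln n$;
\item $\Omega(nH\epsilon^{-2})$ samples for values in $[1,H]$, provided $H \ge 2$.
\end{enumerate}
An algorithm that achieves revenue $\opt(\D) - \epsilon$ with probability at least $0.99$ needs
\begin{enumerate}
\setcounter{enumi}{3}
\item $\Omega(n\epsilon^{-2})$ samples for values in $[0,1]$.
\end{enumerate}
\end{theorem}

\subsection{Meta Hard Instance}

Bidder $1$ has a fixed value $t > 0$.
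Every other bidder has one of two distributions $D^+$ and $D^-$, of the kind covered by Lemma~\ref{lem:myerson}(b), with virtual values $\psi^+$ and $\psi^-$.
An instance is thus a choice of $n-1$ signs.
For some value $a$, some set $I \subseteq [a,\infty)$, and some positive $w, \gamma, \Delta$, we require:
\begin{enumerate}[label=\alph*)]
\item $D^+$ and $D^-$ agree below $a$, both give $[a,\infty)$ probability $w \le 1/n$, and $D^-(I) \ge w/3$.
\item $\big|\frac{dD^+}{dD^-} - 1\big| \le \gamma \le \frac13$.
\item $\psi^\pm \le t$ below $a$, and $\psi^- + \Delta \le t \le \psi^+ - \Delta$ on $I$.
\item Both functions $\max\{t, \psi^\pm\}$ are nondecreasing.
\end{enumerate}

\begin{lemma}
\label{lem:hard}
For every algorithm that takes $m \le 1/(2w\gamma^2)$ samples, there is an instance on which its revenue falls short of $\opt$ by more than $nw\Delta/200$ with probability at least $\frac18$.
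\end{lemma}

\subsection{Meta Analysis: Proof of Lemma~\ref{lem:hard}}

By d), selling to the largest virtual value, with ties going to the smallest index, is a monotone rule.
By Lemma~\ref{lem:myerson}(b), $\opt = \E[\max_i \psi_i(v_i)]$, and a mechanism with allocation $\mathbf x$ loses at least
\[
\E\Big[\max_i \psi_i(v_i) - \sum_i x_i(\mathbf v)\,\psi_i(v_i)\Big].
\]
The integrand is nonnegative, since $\psi_1 = t > 0$.
For $i \ge 2$, let $V_i$ be the event that $v_i \in I$ and $v_j < a$ for all $j \notin \{1,i\}$.
These events are disjoint.
By c), the integrand on $V_i$ is at least $\Delta x_i$ if $D_i = D^-$, and at least $\Delta(1 - x_i)$ if $D_i = D^+$.

When $D_i = D^-$, the event $V_i$ has probability $\pi = D^-(I)(1-w)^{n-2} \ge w/(3e)$.
Let $y_i = \E[x_i \mid V_i]$, also computed with $D_i = D^-$.
By a), $y_i$ depends on the mechanism alone and not on the other signs.
Put $e_i = y_i$ if $D_i = D^-$, and $e_i = 1 - y_i$ if $D_i = D^+$.
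Since $D^+ \ge \frac23 D^-$ by b), the loss is at least $\frac23\pi\Delta\sum_{i \ge 2} e_i$.

Now draw the signs independently and uniformly.
The Kullback--Leibler divergence is at most the $\chi^2$ divergence, so a) and b) give $\mathrm{KL}(D^+ \| D^-) \le w\gamma^2$.
By additivity of $\mathrm{KL}$ and Pinsker's inequality $d_{\mathrm{TV}} \le \sqrt{\mathrm{KL}/2}$ (see~\cite{Tsybakov}), flipping the sign of bidder $i$ moves the law of the samples by at most $\sqrt{mw\gamma^2/2} \le \frac12$ in total variation.
It therefore changes the expectation of $y_i \in [0,1]$ by at most $\frac12$, so $\E[e_i] \ge \frac14$.

The average of $e_2,\dots,e_n$ lies in $[0,1]$ and has mean at least $\frac14$.
Hence it is at least $\frac18$ with probability at least $\frac18$, and the same is true for some fixed choice of signs.
On this event the loss is at least
\[
\frac23 \cdot \frac{w}{3e} \cdot \Delta \cdot \frac{n-1}{8} \;\ge\; \frac{nw\Delta}{72e} \;>\; \frac{nw\Delta}{200},
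\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Three of the four cases share one construction.
Given $a < b < 2a$ and $0 < g \le \frac16$, let $D^\pm$ put mass $w/(2 \mp g)$ on $a$ and mass $w(1 \mp g)/(2 \mp g)$ on $b$, and let the two distributions agree below $a$.
Then $\psi^\pm(b) = b$ and $\psi^\pm(a) = 2a - b \pm g(b-a)$.
The likelihood ratios at $a$ and $b$ are $1 + \frac{2g}{2-g}$ and $1 - \frac{2g}{2+g-g^2}$.
So a)--d) hold with
\[
I = \{a\}, \qquad t = 2a - b, \qquad \Delta = g(b-a), \qquad \gamma = 2g,
\]
as long as $w \le 1/n$ and all values below $a$ are at most $t$.

\subsubsection*{$[1,H]$-Bounded and $[0,1]$-Bounded Support Distributions}

Take $a = (H+1)/2$, $b = H$, $w = 1/(nH)$, and $g = 1600\epsilon$, and put the remaining mass on $t = 1$.
Then $\opt \le 1 + nwH = 2$, while $nw\Delta/200 \ge g/800 = 2\epsilon$.
Lemma~\ref{lem:hard} forces $m > 1/(8wg^2) = \Omega(nH\epsilon^{-2})$.
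Taking $H = 2$ and halving all values proves the additive bound.

\subsubsection*{Regular Distributions}

Let $K = 1/(800\epsilon)$, which we may assume is at least $9$.
Both distributions have quantile $1/(nv)$ for $1/n \le v \le K$.
For $K \le v \le 2K$, their quantiles are
\[
q^-(v) = \frac{1}{nv}, \qquad q^+(v) = \frac{K-2}{nK(v-2)} .
\]
Each spreads its remaining mass uniformly on $[2K,3K]$.
The virtual values are $0$ below $K$.
On $I = [K,2K)$ we have $\psi^- = 0$ and $\psi^+ = 2$, and from $2K$ on both equal $2v - 3K \ge K$.
So both distributions are regular.
The likelihood ratio is $(1 - 2/K)/(1 - 2/v)^2$ on $I$ and $(K-2)/(K-1)$ above it, and both are within $3/K$ of $1$.
Thus a)--d) hold with $a = K$, $w = 1/(nK)$, $t = \Delta = 1$, and $\gamma = 3/K$; here $D^-(I) = w/2$.

We have $\opt = \E[\max_i \psi_i(v_i)] \le 1 + 3K \cdot nw = 4$, while $nw\Delta/200 = 4\epsilon$.
Lemma~\ref{lem:hard} forces $m > nK^3/18 = \Omega(n\epsilon^{-3})$.

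\subsubsection*{MHR Distributions}

Let $k$ be the least integer for which $w = (2/3)^{k-1}$ is at most $1/n$.
Then $k = \Theta(\ln n)$ and $nw > \frac23$.
Put mass $\frac13(2/3)^{v-1}$ on $v = 1,\dots,k-1$, and use the shared construction with $a = k$, $b = k+1$, and $g = 300(k+1)\epsilon$.
The assumption on $\epsilon$ ensures $g \le \frac16$.
The ratio $(1-F)/f$ equals $2$ below $k$, equals $1 \mp g$ at $k$, and equals $0$ at $k+1$, so both distributions are MHR.

We have $\opt \le k+1$, while $nw\Delta/200 > g/300 = (k+1)\epsilon$.
Lemma~\ref{lem:hard} forces $m > n/(8g^2) = \Omega(n\epsilon^{-2}\ln^{-2} n)$.
This completes the proof of Theorem~\ref{thm:lower}. \qed

\appendix

\section{Proof of Lemma~\ref{lem:affine}}
\label{app:proof}

Fix a bidder and drop her index.
Generate her samples from independent uniform variables $U_1,\dots,U_m$ on $[0,1]$, so that the $j$-th sample is at least $p$ exactly when $U_j \le q(p)$.
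Then $\hat q(p) = G(q(p))$, where $G(u)$ is the fraction of the $U_j$ that are at most $u$.

For $x \in \{0, \frac1m, \dots, 1\}$ and $d = d(x)$, consider the bad events
\[
G(x - d) \ge x \quad (\text{if } x - d > 0), \qquad\qquad G(x + d) \le x \quad (\text{if } x + d < 1).
\]
The first is absent for $x = 0$ and the second for $x = 1$, so there are at most $2m$ of them.
For $y = x \pm d$ we have $y(1-y) \le x(1-x) + d$, and therefore
\[
d^2 \;\ge\; 2c\,x(1-x) + 4cd \;\ge\; c\,\big(2y(1-y) + 2d\big).
\]
By Lemma~\ref{lem:bernstein}, each bad event has probability at most $e^{-mc} = \delta/(2mn)$.
So with probability at least $1-\delta$ none occurs for any bidder.
In that case $|u - G(u)| \le d(G(u))$ for all $u \in [0,1]$: since $G$ is nondecreasing, a violation would cause a bad event at $x = G(u)$.

Thus $|q - \hat q| \le d(\hat q)$ at every price, which gives $\tq \le q$.
By the AM--GM inequality, $d(x) \le \frac{\lambda}{2}x + \frac{5c}{\lambda}$.
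Using this twice,
\[
(1-\lambda)\,q \;\le\; (1-\lambda)\Big(1 + \frac\lambda2\Big)\hat q + \frac{5c}{\lambda}
\;\le\; \Big(1 - \frac\lambda2\Big)\hat q + \frac{5c}{\lambda}
\;\le\; \tq + \frac{10c}{\lambda}.
\]
It remains to check that $c \le 1/N$, where $N = 10/(\lambda\eta)$.
The hypothesis says that $m \ge 2N\Lambda$, where $\Lambda = \ln(2Nn/\delta)$.
In this range $c$ decreases with $m$, and at $m = 2N\Lambda$ it equals $(\Lambda + \ln(2\Lambda))/(2N\Lambda) \le 1/N$. \qed

\end{document}
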